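\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{obs}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\letkp}{\ensuremath{\mathit{LET}_K^+}}
\newcommand{\fde}{\ensuremath{\mathit{FDE}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\six}{\mathbf{6}}
\newcommand{\vT}{\mathsf{T}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vF}{\mathsf{F}}
\newcommand{\vn}{\mathsf{n}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Vol}{Vol}

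\title{Updating reliable and unreliable beliefs:\\ Twist Jeffrey updates and their algebraic degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilities over the six-valued logic \letkp\ come in three equivalent formats, of dimensions one, three and six, but Jeffrey's rule has been given only for the first and the last. We ask how to update on evidence in the three-dimensional (twist) format, and how simple such an update can be. Minimizing relative entropy gives a twist Jeffrey update, which is governed by a quartic equation. We compare it with all the rules that meet the evidence, preserve null probabilities, and are continuous, also at priors with zeros. For a formula that takes all six values, every such rule has algebraic degree at least four as a function of the prior and the evidence. For $k$ logically independent formulas, the least degree is exactly $k!$, $(3k)!\,(2/3)^k$ and $(5k)!/120^k$ in the three formats, and minimum relative entropy attains it. The results also apply to classical probability: no such rule for fitting a table to its one-way margins has lower degree than the limit of iterative proportional fitting, and a rational rule exists only when the evidence amounts to a partition.
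\end{abstract}

\section{Introduction}

The standard method for revising probabilities on uncertain evidence is due to Jeffrey~\cite{jeffrey}. The evidence prescribes new probabilities for the cells of a partition, and the prior is rescaled inside each cell. Only the four arithmetic operations are needed. When the evidence concerns overlapping events, the usual proposal is to minimize relative entropy, as discussed by Diaconis and Zabell~\cite{DZ}. The minimizer can be approached by repeating Jeffrey updates, which is the iterative proportional fitting of Deming and Stephan~\cite{DS}; see Csisz\'ar~\cite{csiszar} and Park~\cite{park}. The proposal has well-known axiomatic defenses, such as that of Shore and Johnson~\cite{SJ}, but it does not come with a formula like Jeffrey's.

Overlapping events are unavoidable in paradefinite logics, where a sentence and its negation may both hold or both fail. Klein, Majer and Rafiee Rad~\cite{KMR} developed probabilities and Jeffrey updates for the Belnap--Dunn logic \fde. Recently, Borja Mac\'ias, Coniglio and Hern\'andez-Tello~\cite{BCH} did the same for the logic \letkp\ of Coniglio and Rodrigues~\cite{CR}, which has a reliability operator $\circ$. Besides single-valued and 6-valued probabilities, they introduced \emph{twist} probabilities, which assign to a formula $\varphi$ the triple $(p(\varphi),p(\neg\varphi),p({\circ}\varphi))$. They proved that the three notions are equivalent, and they defined a single-valued and a 6-valued Jeffrey update.

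No twist update is defined in~\cite{BCH}, and the equivalence does not provide one. The reason is that the triple of a formula does not determine the six-valued vector of that same formula. For instance, an agent evenly divided between reliable belief and unreliable disbelief has the triple $(\frac12,\frac12,\frac12)$, and so does an agent evenly divided between unreliable belief and reliable disbelief. This suggests a question: \emph{is there a Jeffrey formula for twist evidence and, if not, how simple can a twist update be?}

To answer it, we ask very little of an update rule. The posterior must meet the evidence, null probabilities must remain null, and the posterior must depend continuously on the prior and the evidence, wherever the first two demands are compatible. Simplicity is measured by the algebraic degree of the posterior as a function of the prior and the evidence. A rational formula has degree $1$, a square root at most doubles the degree, and a definition by cases at most adds the degrees of the cases. Our main result (Theorem~\ref{thm:main}) determines the least degree of a rule for simultaneous evidence on $k$ logically independent formulas:
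\[
\begin{array}{l|c|rrr}
\text{format of the evidence} & \text{least degree} & k=1 & k=2 & k=3\\ \hline
\text{single-valued} & k! & 1 & 2 & 6\\
\text{twist} & (3k)!\,(2/3)^k & 4 & 320 & 107\,520\\
\text{6-valued} & (5k)!/120^k & 1 & 252 & 756\,756
\end{array}
\]
Minimum relative entropy attains each of these values, and it remains optimal when the formats are mixed. We also find the least degree for twist evidence on one arbitrary formula (Theorem~\ref{thm:one}). For several logically related formulas, on the other hand, minimum relative entropy need not be optimal (Example~\ref{ex:not}).

The degree of the entropy minimizer itself is known. For a generic prior it is the normalized volume of a polytope, as shown by Huh and Sturmfels~\cite[Theorem~3.2]{HS}; Am\'endola et al.~\cite{ABB} determined when it drops. For $m\times n$ tables with uniform margins, explicit equations were studied by Nathanson~\cite{nathanson} and by Rowland and Wu~\cite{RW}, who proposed one of degree $\binom{m+n-2}{m-1}$; see also~\cite[Section~11]{CS}. Sturmfels, Telen, Vialard and von Renesse~\cite{STVR} compared the degrees arising from entropy and from the logarithmic barrier, and described how both methods degenerate to triangulations. These works concern particular methods. The contribution of the present paper is a matching lower bound for \emph{all} rules with the three properties above, whether or not they optimize anything. To our knowledge, this bound is new for classical probability as well.

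The proof lets the prior probability of one state tend to zero, and finds two smaller updating problems in the limit. This recursion is modeled on the placing construction for triangulations~\cite{DRS} and resembles geometric vertex decomposition~\cite{KMY}. In our case, however, no equations for the rule are available, so everything has to come from positivity and continuity.

We proceed as follows. Section~\ref{sec:logic} recalls what is needed about \letkp. Section~\ref{sec:rules} defines update rules and the twist Jeffrey update, and Section~\ref{sec:degree} introduces the degree. Lower bounds are established in Section~\ref{sec:lower} and applied in Section~\ref{sec:opt}. Section~\ref{sec:final} closes with some open questions.

\section{The logic \letkp\ and its probability functions}\label{sec:logic}

The truth values of \letkp\ form the set $\six\subseteq\{0,1\}^3$ with elements
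\[
\vT=(1,0,1),\quad \vt=(1,0,0),\quad \vb=(1,1,0),\quad \vf=(0,1,0),\quad \vF=(0,1,1),\quad \vn=(0,0,0).
\]
Fix a finite set of propositional variables, and let $X$ be the set of all assignments of values to them. The elements of $X$ are called \emph{states}. Each state $x$ extends to a valuation $v_x$, and the three coordinates of $v_x(\varphi)$ say whether $\varphi$, $\neg\varphi$ and ${\circ}\varphi$ hold at $x$. The truth tables can be found in~\cite{CR,BCH}; we will not need them. Formulas $\varphi_1,\dots,\varphi_k$ are \emph{logically independent} if $(v_x(\varphi_1),\dots,v_x(\varphi_k))$ takes every value in $\six^k$. Distinct variables are an example.

For $Y\subseteq X$, let $\Delta(Y)\subseteq\R^X$ be the set of probability measures with support contained in $Y$. We write $\mu_x$ for $\mu(\{x\})$.

\begin{definition}\textbf{(Induced probability functions~\cite{BCH})}
Let $\mu\in\Delta(X)$. The twist probability of $\varphi$ is $\widetilde p_\mu(\varphi)=\sum_x\mu_xv_x(\varphi)$, and its first coordinate is the single-valued probability $p_\mu(\varphi)$. The 6-valued probability $\widehat p_\mu(\varphi)=(b^\circ_\varphi,b_\varphi,c_\varphi,d_\varphi,d^\circ_\varphi,u_\varphi)$ lists the measures of the regions where $\varphi$ takes the values $\vT,\vt,\vb,\vf,\vF,\vn$.
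\end{definition}

By~\cite[Section~5]{BCH}, every subset of $X$ is the set of states where some formula holds, and every function satisfying the axioms of one of the three formats is induced by a measure on $X$. That measure is therefore unique, so we may work with measures throughout.

\begin{definition}\textbf{(6-valued Jeffrey update~\cite{BCH})}
A probability vector $\vec\lambda=(b^\circ,b,c,d,d^\circ,u)$ is admissible for $\varphi$ if it vanishes wherever $\widehat p_\mu(\varphi)$ does. In that case, $\mu^{\varphi,\vec\lambda}$ is obtained by rescaling $\mu$ inside each of the six regions of $\varphi$, so that their measures become $\vec\lambda$.
\end{definition}

\begin{obs}\label{obs:polytope}
The polytope $\conv\six$ of possible triples $(\alpha,\beta,\gamma)$ is the unit cube without its corner tetrahedra at $(0,0,1)$ and $(1,1,1)$. It is given by $0\le\alpha,\beta\le1$ and $0\le\gamma\le\min\{\alpha+\beta,\,2-\alpha-\beta\}$, and its volume is $2/3$.
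\end{obs}

\section{Update Rules}\label{sec:rules}

\subsection{General definition}

The next two definitions cover the three formats at once. They make sense for any finite set $X$, and every result below that does not mention formulas holds in that generality.

\begin{definition}\textbf{(Evidence scheme)}
An evidence scheme is a map $e:X\to\{0,1\}^N$. Its range is $A=e(X)$. For $\nu\in\Delta(X)$ we put $e(\nu)=\sum_x\nu_xe(x)$. A pair $(\mu,\tau)$, consisting of a prior $\mu\in\Delta(X)$ and evidence $\tau\in\R^N$, is admissible if $\tau\in\conv e(\supp\mu)$.
\end{definition}

Let $S_n\subseteq\{0,1\}^n$ consist of the origin and the $n$ unit vectors. \emph{Twist evidence} on $\varphi$ is the scheme $e(x)=v_x(\varphi)$, and \emph{single-valued evidence} is its first coordinate. For \emph{6-valued evidence}, $e$ lists the indicators of the first five regions of $\varphi$. If $\varphi$ takes all six values, the ranges are $\six$, $S_1$ and $S_5$, respectively. Simultaneous evidence on several formulas is obtained by concatenating their schemes. If the formulas are logically independent, the range is the product of the individual ranges.

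\begin{definition}\label{def:rule}\textbf{(Update rule)}
An update rule for $e$ is a map $U$ from the set of admissible pairs to $\Delta(X)$ such that:
\begin{description}
\item[(U1)] $e(U(\mu,\tau))=\tau$.
\item[(U2)] $\supp U(\mu,\tau)\subseteq\supp\mu$.
\item[(U3)] $U$ is continuous on the set of admissible pairs.
\end{description}
\end{definition}

Condition (U2) says that a formula with probability zero keeps probability zero. The admissible pairs are exactly those at which (U1) and (U2) can both hold. We do not assume that $U$ preserves conditional probabilities, nor even that it leaves the prior unchanged when the prior already meets the evidence.

\begin{definition}\textbf{(Entropic rules)}
Fix weights $w_x>0$. For admissible $(\mu,\tau)$, let $J_w(\mu,\tau)$ be the minimizer of
\[
D_\mu(\nu)=\sum_{x\in\supp\mu}w_x\Bigl(\nu_x\log\frac{\nu_x}{\mu_x}-\nu_x\Bigr)
\]
among the feasible measures, that is, the $\nu\in\Delta(\supp\mu)$ with $e(\nu)=\tau$. When all the weights are $1$ we write $J$. This is the rule of minimum relative entropy.
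\end{definition}

The minimizer exists and is unique by compactness and strict convexity. Unequal weights will be used only in Example~\ref{ex:not}. For $J$, the next lemma is well known (see~\cite{csiszar}, and~\cite{GR} for continuity).

\begin{lemma}\label{lem:J}
The map $J_w$ is an update rule. If $\tau$ is in the relative interior of $\conv e(\supp\mu)$, then $J_w(\mu,\tau)$ is the only feasible $\nu$ such that $\supp\nu=\supp\mu$ and $w_x\log(\nu_x/\mu_x)$ is an affine function of $e(x)$ on this support.
\end{lemma}

\begin{proof}
For $\tau$ in the relative interior, some feasible measure has support $\supp\mu$. Since $s\log s$ has derivative $-\infty$ at $0$, the minimizer has that support too. The second claim is then the Lagrange condition, which is necessary and sufficient by convexity.

Conditions (U1) and (U2) are immediate. For (U3), let $(\mu^n,\tau^n)\to(\mu,\tau)$, all these pairs being admissible. Put $\nu^n=J_w(\mu^n,\tau^n)$ and $\nu=J_w(\mu,\tau)$. By compactness, it suffices to assume $\nu^n\to\nu^*$ and to prove $\nu^*=\nu$. Let $z=\nu-\nu^*$. If $z_x<0$ then $\nu^*_x>0$, and if $z_x>0$ then $\mu_x>0$. Hence, for large $n$, the measure $\nu^n+\varepsilon z$ is feasible for $(\mu^n,\tau^n)$ when $\varepsilon>0$ is small. So the derivative of $D_{\mu^n}$ at $\nu^n$ in the direction $z$ is non-negative, that is,
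\[
\prod_{z_x>0}\Bigl(\frac{\nu^n_x}{\mu^n_x}\Bigr)^{w_xz_x}\ \prod_{z_x<0}\Bigl(\frac{\mu^n_x}{\nu^n_x}\Bigr)^{-w_xz_x}\ \ge\ 1.
\]
The denominators have positive limits. Thus the inequality also holds for $(\mu,\nu^*)$, and its numerators are positive there. In particular, $\mu_x=0$ implies $z_x\ge0$, and then $\nu^*_x\le\nu_x=0$. So $\nu^*$ is feasible for $(\mu,\tau)$, and the derivative of $D_\mu$ at $\nu^*$ towards $\nu$ is non-negative. Convexity gives $D_\mu(\nu^*)\le D_\mu(\nu)$, whence $\nu^*=\nu$.
\end{proof}

\subsection{Twist Jeffrey Updating}

\begin{definition}\textbf{(Twist Jeffrey update)}
Let $e$ be twist evidence on $\varphi$, and let $(\mu,\tau)$ be admissible, with $\tau=(\alpha,\beta,\gamma)$. The twist Jeffrey update of $\mu$ is $J(\mu,\tau)$.
\end{definition}

This definition is semantic. The following proposition reduces it to a 6-valued update whose vector depends only on $\widehat p_\mu(\varphi)$ and $\tau$. The syntactic description in~\cite[Section~6.3]{BCH} therefore applies to it.

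\begin{proposition}\label{prop:twist}
We have $J(\mu,\tau)=\mu^{\varphi,\vec\lambda}$, where $\vec\lambda=(b^\circ,b,c,d,d^\circ,u)$ has least relative entropy with respect to $\widehat p_\mu(\varphi)$ among the admissible vectors such that
\begin{equation}\label{eq:lin}
b^\circ+b+c=\alpha,\qquad d^\circ+d+c=\beta,\qquad b^\circ+d^\circ=\gamma.
\end{equation}
Suppose that $\widehat p_\mu(\varphi)$ is positive and $\tau$ is interior to $\conv\six$. Put $\kappa=c_\varphi u_\varphi/(b_\varphi d_\varphi)$ and $\rho=b^\circ_\varphi d_\varphi/(b_\varphi d^\circ_\varphi)$. Then $\vec\lambda$ is the only positive probability vector satisfying~\eqref{eq:lin} and
\begin{equation}\label{eq:odds}
c\,u=\kappa\,b\,d,\qquad b^\circ d=\rho\,b\,d^\circ.
\end{equation}
Moreover, the new reliable belief $s=b^\circ$ satisfies the quartic equation
\begin{equation}\label{eq:quartic}
\bigl((\alpha-s)M-sK\bigr)\bigl((1-\beta-s)M-sK\bigr)=\kappa\rho\,s(\gamma-s)K^2,
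\end{equation}
where $K=\alpha-\beta+\gamma-2s$ and $M=s-\rho(\gamma-s)$.
\end{proposition}

\begin{proof}
The relative entropy of $\nu$ with respect to $\mu$ is that of $\widehat p_\nu(\varphi)$ with respect to $\widehat p_\mu(\varphi)$, plus the average relative entropy of the conditional measures on the regions. The last term is non-negative and vanishes for 6-valued Jeffrey updates. This proves the first claim.

The affine relations among the six truth values are spanned by
\begin{equation}\label{eq:rel}
\vb+\vn=\vt+\vf\qquad\text{and}\qquad\vT+\vf=\vt+\vF.
\end{equation}
A function on $\six$ is affine exactly when it respects both relations, so Lemma~\ref{lem:J} gives the characterization by~\eqref{eq:odds}.

From~\eqref{eq:lin} we get $d^\circ=\gamma-s$, $d=b-K$, $c=\alpha-s-b$ and $u=1-\beta-s-b$. The second equation in~\eqref{eq:odds} then gives $bM=sK$ and $dM=\rho(\gamma-s)K$. Multiplying the first one by $M^2$ gives~\eqref{eq:quartic}. The coefficient of $s^4$ in the difference of its two sides is $(1-\rho)^2+4\kappa\rho>0$.
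\end{proof}

\begin{example}\label{ex:poll}\textbf{[A poll]}
Following an example in~\cite{BCH}, divide a population into six groups by its attitude towards the existence of God. Suppose that the prior gives each group probability $1/6$. A poll reports that half of the people have reasons to believe, a quarter have reasons to disbelieve, and half hold a firm conviction. Then $\kappa=\rho=1$ and $\tau=(\frac12,\frac14,\frac12)$. With $\sigma=4s$, equation~\eqref{eq:quartic} becomes
\[
(\sigma-1)(\sigma^3-4\sigma^2+8\sigma-6)=0.
\]
The root $\sigma=1$ contradicts $bM=sK$, and the cubic is irreducible over $\mathbb{Q}$ by Eisenstein's criterion. So the updated vector $\vec\lambda\approx(0.340,\,0.131,\,0.029,\,0.061,\,0.160,\,0.279)$ cannot be written with rational numbers and square roots.
\end{example}

One might suspect that equation~\eqref{eq:quartic} is an artifact of relative entropy, and that another rule would be simpler. To examine this, we need a measure of simplicity that applies to every rule.

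\section{The Degree of an Update Rule}\label{sec:degree}

\begin{definition}\textbf{(Rank)}
Let $E$ be a real affine space and $\Gamma\subseteq E\times\R^X$. Polynomial functions $f_1,\dots,f_r$ on $E\times\R^X$ are independent on $\Gamma$ if $\sum_ic_if_i$ does not vanish identically on $\Gamma$ for any polynomials $c_i$ on $E$ that are not all zero. The rank $\rk\Gamma$ of $\Gamma$ over $E$ is the supremum of the sizes of such families.
\end{definition}

\begin{definition}\label{def:degree}\textbf{(Degree of an update rule)}
Given an update rule $U$ and $\emptyset\ne Y\subseteq X$, let
\[
\Gamma_Y=\bigl\{(\mu,\tau,U(\mu,\tau)):\ \supp\mu=Y,\ \tau\in\conv e(Y)\bigr\},
\]
and let $\delta(Y)$ be its rank over $\aff\Delta(Y)\times\aff e(Y)$. The degree of $U$ is $\deg U=\delta(X)$.
\end{definition}

Thus the degree refers only to priors of full support, and it treats the prior and the evidence as variables. It may be infinite.

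Let $\K$ be the field of rational functions on $E$. For a ring $R$ of real functions on $\Gamma$ containing the polynomials on $E$, let $R_\K$ be obtained by inverting all the non-zero polynomials on $E$. If $R$ consists of all the polynomial functions on $\Gamma$, then $\rk\Gamma=\dim_\K R_\K$. The next proposition, which is standard algebra, explains what the degree measures.

\begin{proposition}\label{prop:meaning}
Let $\nu=U(\mu,\tau)$, where $(\mu,\tau)$ ranges over the admissible pairs with $\supp\mu=X$.
\begin{enumerate}
\item The degree of $U$ is the least $r$ such that every real linear combination of the $\nu_x$ satisfies a non-trivial equation of degree at most $r$, with coefficients that are polynomials in $(\mu,\tau)$. It is infinite if there is no such $r$.
\item Suppose that these pairs are divided into finitely many cases, and that in case $i$ the posterior is computed by a fixed sequence of arithmetic operations and of choices of real roots of monic equations, of degrees $n_{i1},n_{i2},\dots$ Then $\deg U\le\sum_i\prod_jn_{ij}$.
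\end{enumerate}
\end{proposition}

\begin{proof}
1. If $\deg U=r$, then $1,f,\dots,f^r$ are dependent for each polynomial $f$. Conversely, suppose that each $\nu_x$ satisfies a non-trivial equation. Then $R_\K$ is a finite-dimensional reduced algebra in characteristic zero. So it has exactly $\deg U$ homomorphisms over $\K$ into the algebraic closure of $\K$. Any two of them differ on some $\nu_x$. A generic real linear combination of the $\nu_x$ therefore takes $\deg U$ distinct values under them, and these values are roots of every equation that it satisfies.

2. Consider one case. Adjoining to a ring $R$ a root of a monic equation of degree $n$ multiplies $\dim R_\K$ by at most $n$. Adjoining $1/g$, where $g\in R$ vanishes nowhere, does not change a finite $\dim R_\K$. Indeed, $g$ is not a zero divisor in $R_\K$, so it is already invertible there. This gives the product. The sum arises because the polynomial functions on $\Gamma_X$ embed in the direct product of the rings obtained in the different cases.
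\end{proof}

For a finite set $B\subseteq\Z^N$ of affine dimension $n$, let $\Vol(B)$ be $n!$ times the volume of $\conv B$, measured with respect to the lattice $\Z^N\cap\aff B$. A point has $\Vol=1$. The following upper bound is known~\cite[Corollary~8]{ABB}; we include the argument for our definition of degree.

\begin{lemma}\label{lem:upper}
For every scheme with range $A$, we have $\deg J\le\Vol(A)$.
\end{lemma}

\begin{proof}
Identify $\Z^N\cap\aff A$ with $\Z^n$. For $\mu$ of full support and $\theta\in(0,\infty)^n$, put
\[
\nu_x=\frac{\mu_x\theta^{e(x)}}{\sum_y\mu_y\theta^{e(y)}},\qquad \tau=e(\nu).
\]
By Lemma~\ref{lem:J}, the triples $(\mu,\tau,\nu)$ form the dense part of $\Gamma_X$ where $\tau$ is interior. Hence $\deg J\le[\R(\mu,\theta):\R(\mu,\tau)]$. The rational map $(\mu,\theta)\mapsto(\mu,\tau)$ is dominant, between spaces of the same dimension. So this field degree is the number of complex points in a generic fiber. Those points are isolated solutions in $(\mathbb{C}\setminus\{0\})^n$ of the $n$ equations
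\[
\sum_x\mu_x\,(e(x)-\tau)\,\theta^{e(x)}=0.
\]
By the theorem of Kouchnirenko and Bernstein~\cite{kouch,bernstein}, $n$ Laurent polynomials with exponents in $A$ have at most $\Vol(A)$ isolated common zeros in $(\mathbb{C}\setminus\{0\})^n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Throughout this section $U$ is an arbitrary update rule, and $\delta$ is as in Definition~\ref{def:degree}.

\subsection{Removing a state}

The rank is clearly monotone under inclusion. We need three more of its properties.

\begin{lemma}\label{lem:rank}
Let $\Gamma\subseteq E\times\R^X$.
\begin{enumerate}
\item If the projection of $\Gamma$ to $E$ has non-empty interior, then $\rk\Gamma\ge1$.
\item For each polynomial $g$ on $E\times\R^X$, we have $\rk\Gamma\ge\rk(\Gamma\cap\{g=0\})+\rk(\Gamma\cap\{g\ne0\})$.
\item Let $E'=\{\ell=0\}$ be an affine hyperplane of $E$, and let $\Gamma'\subseteq E'\times\R^X$ lie in the closure of $\Gamma\cap\{\ell\ne0\}$. Then the rank of $\Gamma'$ over $E'$ is at most the rank of $\Gamma$ over $E$.
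\end{enumerate}
\end{lemma}

\begin{proof}
1. The constant function $1$ is independent on $\Gamma$.

2. Let the $f_i$ be independent on the first part, and the $f'_j$ on the second. Suppose that $\sum_ic_if_i+\sum_jc'_j\,gf'_j$ vanishes on $\Gamma$. Restricting to the first part shows that all the $c_i$ are zero. Dividing by $g$ on the second part then shows that all the $c'_j$ are zero.

3. Let the $f_i$ be independent on $\Gamma'$, and extend them to polynomials on $E\times\R^X$. Suppose that $\sum_ic_if_i$ vanishes on $\Gamma$, with some $c_i\ne0$. Divide the $c_i$ by the largest power of $\ell$ that divides all of them. The new relation holds on $\Gamma\cap\{\ell\ne0\}$, hence on $\Gamma'$. Some of its coefficients is non-zero on $E'$, a contradiction.
\end{proof}

Let $a\in Y\subseteq X$, with $Y'=Y\setminus\{a\}$ non-empty. The behavior of $U$ as $\mu_a$ tends to zero is recorded by the compact set
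\[
\Lambda=\overline{\Gamma_Y}\cap\{\mu_a=0\},\qquad\text{regarded over }\aff\Delta(Y')\times\aff e(Y).
\]
The evidence still ranges over all of $\conv e(Y)$ here, so $\Lambda$ may have points above pairs that are not admissible.

\begin{obs}\label{obs:limit}
The set $\Lambda$ has the following properties.
\begin{enumerate}
\item $\rk\Lambda\le\delta(Y)$, by Lemma~\ref{lem:rank}(3).
\item By compactness, $\Lambda$ has a point $(\mu,\tau,\nu)$ above each $(\mu,\tau)\in\Delta(Y')\times\conv e(Y)$. Every such point satisfies $\nu\in\Delta(Y)$ and $e(\nu)=\tau$.
\item If $(\mu,\tau)$ is admissible, then (U3) forces $\nu=U(\mu,\tau)$. In that case, whenever $\tau^n\to\tau$, any points of $\Lambda$ above $(\mu,\tau^n)$ converge to $(\mu,\tau,U(\mu,\tau))$, because $\Lambda$ is compact.
\end{enumerate}
\end{obs}

\begin{lemma}\label{lem:mono}
If $\emptyset\ne Y'\subseteq Y$, then $1\le\delta(Y')\le\delta(Y)$.
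\end{lemma}

\begin{proof}
The first inequality is Lemma~\ref{lem:rank}(1). For the second, we may assume $Y'=Y\setminus\{a\}$. By Observation~\ref{obs:limit}, $\Gamma_{Y'}\subseteq\Lambda$. This settles the case $\aff e(Y')=\aff e(Y)$. Otherwise, $\aff e(Y')$ is a hyperplane of $\aff e(Y)$ that misses $e(a)$. Each $\tau\in\conv e(Y')$ is the limit of the points $\tau^n=(1-\frac1n)\tau+\frac1ne(a)$, which are off that hyperplane. Observation~\ref{obs:limit}(3) and Lemma~\ref{lem:rank}(3) give $\delta(Y')\le\rk\Lambda\le\delta(Y)$.
\end{proof}

From now on we choose one state in each fiber of $e$, and so identify the range $A$ with a subset of $X$. Then $\delta(B)$ is defined for every non-empty $B\subseteq A$, and $\deg U\ge\delta(A)$ by Lemma~\ref{lem:mono}. The following inequality is the central step.

\begin{proposition}\label{prop:key}
Let $a\in B\subseteq A$, with $\aff(B\setminus\{a\})=\aff B$. Let $h$ be an affine function such that $h(a)=0$ and $h\ge1$ on $B\setminus\{a\}$. Suppose that $G=B\cap\{h=1\}$ spans a hyperplane of $\aff B$. Then
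\[
\delta(B)\ \ge\ \delta(B\setminus\{a\})+\delta(G).
\]
\end{proposition}

\begin{proof}
Put $B'=B\setminus\{a\}$ and form $\Lambda$ for $Y=B$. Split it into $\Lambda_0=\Lambda\cap\{\nu_a=0\}$ and $\Lambda_1=\Lambda\cap\{\nu_a\ne0\}$. By Observation~\ref{obs:limit}(1) and Lemma~\ref{lem:rank}(2),
\[
\delta(B)\ge\rk\Lambda_0+\rk\Lambda_1.
\]
By (U2) we have $\Gamma_{B'}\subseteq\Lambda_0$, and both sets are regarded over the same affine space. Thus $\rk\Lambda_0\ge\delta(B')$.

It remains to prove $\rk\Lambda_1\ge\delta(G)$. For $G\subseteq W\subseteq B'$, consider
\[
\Gamma_{W,G}=\bigl\{(\mu,\tau,U(\mu,\tau)):\ \supp\mu=W,\ \tau\in\conv G\bigr\}\qquad\text{over }\aff\Delta(W)\times\aff G.
\]
Every point of $\Lambda$ satisfies $h(\tau)=\sum_{c\in B}\nu_ch(c)\ge1-\nu_a$. So all the points of $\Lambda$ with $h(\tau)<1$ belong to $\Lambda_1$. Each $\tau\in\conv G$ is the limit of the points $\tau^n=(1-\frac1n)\tau+\frac1na$, and $h(\tau^n)<1$. By Observation~\ref{obs:limit}(3), $\Gamma_{B',G}$ lies in the closure of $\Lambda_1\cap\{h(\tau)\ne1\}$. Applying Lemma~\ref{lem:rank}(3) to the hyperplane $h(\tau)=1$, we obtain $\rk\Gamma_{B',G}\le\rk\Lambda_1$.

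Finally, let $c\in W\setminus G$. By (U3), $\Gamma_{W\setminus\{c\},G}$ lies in the closure of $\Gamma_{W,G}$. Lemma~\ref{lem:rank}(3), now for the hyperplane $\mu_c=0$, gives $\rk\Gamma_{W\setminus\{c\},G}\le\rk\Gamma_{W,G}$. Removing the points of $B'\setminus G$ one at a time, we arrive at $\delta(G)=\rk\Gamma_{G,G}\le\rk\Lambda_1$.
\end{proof}

\subsection{Peelable sets}

Proposition~\ref{prop:key} takes account of just one facet of $\conv(B\setminus\{a\})$ visible from $a$. To recover the whole volume, we will remove points from which only one facet is visible. The same must then be possible inside that facet, and so on.

\begin{definition}\textbf{(Corners and peelable sets)}
Let $B\subseteq\Z^N$ be finite, with at least two points. A point $a\in B$ is a corner with base $G$ if there is an affine function $h$ with integer coefficients such that
\[
h(a)=0,\qquad h\ge1\text{ on }B\setminus\{a\},\qquad G=B\cap\{h=1\},\qquad B-a\subseteq\cone(G-a).
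\]
A finite set $B$ is peelable if it is a single point, or if it has a corner $a$ with base $G$ such that both $B\setminus\{a\}$ and $G$ are peelable.
\end{definition}

Here $\cone$ denotes the set of non-negative linear combinations. Notice that if $a$ is a corner with a peelable base $G$, then $G\cup\{a\}$ is peelable.

\begin{lemma}\label{lem:vol}
If $B\subseteq A$ is peelable, then $\delta(B)\ge\Vol(B)$.
\end{lemma}

\begin{proof}
We use induction on $|B|$. A single point is covered by Lemma~\ref{lem:mono}. Otherwise, take $a$, $h$ and $G$ as in the definition, and put $B'=B\setminus\{a\}$. By the cone condition, $G$ spans a hyperplane of $\aff B$. The point $a$ is at lattice distance $1$ from it, so $\Vol(G\cup\{a\})=\Vol(G)$.

If $\aff B'\ne\aff B$, then $B'=G$, and $\delta(B)\ge\delta(G)\ge\Vol(G)=\Vol(B)$.

Suppose that $\aff B'=\aff B$. Every point of $\conv B$ lies on a segment from $a$ to some $c\in\conv B'$. By the cone condition, that segment meets $\conv G$ at $a+(c-a)/h(c)$. Hence $\conv B$ is covered by $\conv B'$ and $\conv(G\cup\{a\})$. Using Proposition~\ref{prop:key},
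\[
\Vol(B)\le\Vol(B')+\Vol(G)\le\delta(B')+\delta(G)\le\delta(B).\qedhere
\]
\end{proof}

The bases that appear when a product is peeled are usually not products. We therefore work with a more flexible construction, akin to the chimneys and semidirect products used for unimodular triangulations in~\cite{HPPS}. Consider the triangles
\[
L^+=\{(0,1),(0,0),(1,0)\},\qquad L^-=\{(1,1),(1,0),(0,0)\}.
\]
They are the two layers of the set of truth values: $\six=(\{1\}\times L^+)\cup(\{0\}\times L^-)$.

\begin{definition}\textbf{(Extensions)}
A labeling of $B\subseteq\Z^N$ is a list $\ell_1,\dots,\ell_r$ of affine functions with integer coefficients such that, at each $c\in B$, one of them equals $1$ and the others equal $0$. The index of the former is denoted by $i(c)$. Given a list $C=(C_1,\dots,C_r)$ of non-empty subsets of $\{0,1\}^2$, put
\[
B[C]=\{(c,z):\ c\in B,\ z\in C_{i(c)}\}.
\]
The list $C$ has type $0$ if every $C_i$ is a point. It has type $1$ if every $C_i$ lies on some vertical line, or if every $C_i$ lies on some horizontal line. It has type $2$ if every $C_i$ is $L^+$ or $L^-$.
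\end{definition}

\begin{lemma}\label{lem:ext}
If $B$ is peelable and $C$ has type $0$, $1$ or $2$, then $B[C]$ is peelable for every labeling of $B$.
\end{lemma}

\begin{proof}
For type $0$, the set $B[C]$ is the graph of an affine map on $B$, and the peeling of $B$ lifts to it with the same functions $h$. We continue by induction on the type and, within a type, on $|B|$. For type $1$ we may assume that the lines are vertical, by exchanging the last two coordinates.

If $|B|=1$, then $B[C]$ is a point, a unit segment or a copy of $L^\pm$, and these are peelable. Otherwise, let $a$ be a corner of $B$, with function $h$ and base $G$, such that $B'=B\setminus\{a\}$ and $G$ are peelable. By induction, $B'[C]$ and $G[C]$ are peelable. We add to $B'[C]$ the points $(a,y)$, with $y\in C_{i(a)}$, one at a time. For a segment we start with its upper point. For $L^\pm$ we follow the order in which its points are listed above. Let $Q$ be the set of points that precede $y$. It suffices to prove that $(a,y)$ is a corner of
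\[
P=B'[C]\cup\bigl(\{a\}\times(Q\cup\{y\})\bigr)
\]
with a peelable base.

\medskip\noindent\emph{The height function.} Choose a linear function $g$ on $\R^2$ according to the table below. Let $m_i$ be the minimum of $g$ on $C_i$, and let $C'_i\subseteq C_i$ be the set where it is attained.
\[
\begin{array}{l|c|c|c|l}
\text{point being added} & y & Q & g(z) & \text{the sets }C_i'\\ \hline
\text{first point} & & \emptyset & 0 & C_i\\
\text{second point, type }1 & (j,0) & \{(j,1)\} & z_2 & \text{single points}\\
\text{second point, type }2 & (j,0) & \{(j,1)\} & z_2 & \{(0,0),(1,0)\}\\
\text{third point of }L^+ & (1,0) & \{(0,0),(0,1)\} & -z_1 & \{(1,0)\}\text{ or }\{(1,0),(1,1)\}\\
\text{third point of }L^- & (0,0) & \{(1,0),(1,1)\} & z_1 & \{(0,0),(0,1)\}\text{ or }\{(0,0)\}
\end{array}
\]
In the last two rows, the alternatives correspond to $C_i=L^+$ and $C_i=L^-$. Inspection of the five rows shows that:
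\begin{enumerate}
\item[(a)] $y\in C'_{i(a)}$, and $g=g(y)+1$ on $Q$.
\item[(b)] $C_i\subseteq C'_i+\cone(Q-y)$ for every $i$, where $\cone\emptyset=\{0\}$.
\item[(c)] If $Q\ne\emptyset$, the list $(C'_1,\dots,C'_r,Q)$ has smaller type than $C$.
\end{enumerate}
Define
\[
H(c,z)=h(c)+g(z)-\sum_im_i\ell_i(c).
\]
By (a), $H(a,y)=0$. At every other point of $P$ we have $H\ge1$, with equality exactly on
\[
G'=G[C']\cup(\{a\}\times Q).
\]

\noindent\emph{The cone condition.} The cone generated by $G'-(a,y)$ contains $\{0\}\times\cone(Q-y)$. In view of (b), we only need to show that it contains $(c,z)-(a,y)$ for $c\in B'$ and $z\in C'_{i(c)}$. Write $c-a=\sum_{q\in G}\eta_q(q-a)$ with $\eta_q\ge0$. The total mass of $\eta$ is $m=h(c)\ge1$. Applying $\ell_i$ gives
\[
\sum_{q\,:\,i(q)=i}\eta_q=\ell_i(c)+(m-1)\ell_i(a).
\]
So $\eta=\eta'+\eta''$, where $\eta'\ge0$ has mass $1$ and is supported on points with label $i(c)$, and $\eta''\ge0$ is supported on points with label $i(a)$. Then
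\[
(c,z)-(a,y)=\sum_q\eta'_q\bigl((q,z)-(a,y)\bigr)+\sum_q\eta''_q\bigl((q,y)-(a,y)\bigr).
\]
All the points $(q,z)$ and $(q,y)$ that occur with a positive coefficient belong to $G[C']$. Thus $(a,y)$ is a corner of $P$ with base $G'$.

\medskip\noindent\emph{The base is peelable.} If $Q=\emptyset$, then $G'=G[C]$, which is peelable. Otherwise, label the peelable set $G\cup\{a\}$ by the $r+1$ functions
\[
\ell_1-\ell_1(a)(1-h),\quad\dots,\quad\ell_r-\ell_r(a)(1-h),\quad 1-h.
\]
The points of $G$ keep their labels, and $a$ receives the new label $r+1$. Hence $G'=(G\cup\{a\})[C'_1,\dots,C'_r,Q]$. This set is peelable by (c) and the induction on the type.
\end{proof}

\begin{corollary}\label{cor:prod}
Every finite product of copies of $\six$ and of sets $S_n$ is peelable.
\end{corollary}

\begin{proof}
Let $B$ be peelable. We show first that $B\times S_n$ is peelable, starting from $B\times S_0=B$. On $B\times S_{n-1}$, let $\ell_1$ be the sum of the last $n-1$ coordinates, and let $\ell_2=1-\ell_1$. Take $C_1=\{(0,0)\}$ and $C_2=\{(0,0),(0,1)\}$. After deleting a constant coordinate, the extension is $B\times S_n$, and Lemma~\ref{lem:ext} applies. Next, on $B\times S_1$ let $\ell_1$ be the last coordinate and $\ell_2=1-\ell_1$. The extension by $(L^+,L^-)$ is $B\times\six$. The claim follows by induction on the number of factors.
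\end{proof}

\section{Optimality}\label{sec:opt}

\subsection{Logically independent formulas}

We can now put the upper and lower bounds together.

\begin{theorem}\label{thm:main}
Let $e$ be a scheme with range $\six^k\times S_{n_1}\times\dots\times S_{n_m}$. Then the least degree of an update rule for $e$ is
\[
\frac{(3k+n_1+\dots+n_m)!}{n_1!\cdots n_m!}\Bigl(\frac23\Bigr)^{k},
\]
and $J$ attains it. In particular, for single-valued evidence on $k_1$ formulas, twist evidence on $k_3$ formulas and 6-valued evidence on $k_6$ formulas, all of them logically independent, the least degree is
\[
\deg J=\frac{(k_1+3k_3+5k_6)!}{120^{k_6}}\Bigl(\frac23\Bigr)^{k_3}.
\]
\end{theorem}

\begin{proof}
Let $A$ be the range. By Lemmas~\ref{lem:mono} and~\ref{lem:vol} and Corollary~\ref{cor:prod}, every update rule $U$ satisfies $\deg U\ge\delta(A)\ge\Vol(A)$. By Lemmas~\ref{lem:J} and~\ref{lem:upper}, $J$ is an update rule with $\deg J\le\Vol(A)$. Finally, $\conv A$ has dimension $3k+\sum_jn_j$. It is a product of polytopes with volumes $2/3$ (Observation~\ref{obs:polytope}) and $1/n_j!$, which gives the stated value of $\Vol(A)$.
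\end{proof}

\begin{example}\textbf{[A poll, cont.]}
Suppose that the analyst of Example~\ref{ex:poll} wants an update rule that serves for every prior and every result of the poll. By Theorem~\ref{thm:main} and Proposition~\ref{prop:meaning}, it cannot be a single expression built from arithmetic operations and one square or cube root. If it is given by rational expressions and case distinctions, it needs at least four cases. If the poll covers two logically independent questions, such a rule needs at least $320$ cases.
\end{example}

Taking $k=0$ and letting $X$ be the set of cells of a table, we obtain a statement of classical probability.

\begin{corollary}
Every rule satisfying (U1)--(U3) that fits $r_1\times\dots\times r_m$ probability tables to prescribed one-way margins has degree at least
\[
\frac{\bigl(\sum_j(r_j-1)\bigr)!}{\prod_j(r_j-1)!}.
\]
The rule $J$, which is the limit of iterative proportional fitting~\cite{csiszar}, has exactly this degree.
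\end{corollary}

\begin{obs}
None of the three conditions can be dropped from Theorem~\ref{thm:main}. Take a scheme with range $\{0,1\}^k$, where $k\ge2$. The map $(\mu,\tau)\mapsto\mu$ fails only (U1). Next, form the product measure on $\{0,1\}^k$ with margins $\tau$, and spread it uniformly over the fibers of $e$. This map fails only (U2). Using it for priors of full support, and $J$ for the other priors, fails only (U3). All three maps have degree $1$.
\end{obs}

\subsection{Arbitrary formulas}

If the range of a scheme is affinely independent, then giving $\tau$ is the same as giving the probabilities of the fibers of $e$. In this case we say that the evidence \emph{amounts to a partition}. The next result shows that rational formulas go no further than the situation considered by Jeffrey.

\begin{proposition}\label{prop:rational}
For every scheme with range $A$ and every update rule $U$, we have $\deg U\ge|A|-\dim\aff A$. A rule of degree $1$ exists if and only if the evidence amounts to a partition.
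\end{proposition}

\begin{proof}
We prove $\delta(B)\ge|B|-\dim\aff B$ for non-empty $B\subseteq A$, by induction on $|B|$. If $B$ is affinely independent, the right-hand side is $1$. Otherwise, choose $a\in B$ with $\aff(B\setminus\{a\})=\aff B$. Being a vertex of the unit cube, $a$ is not in $\conv(B\setminus\{a\})$. So it violates a facet inequality of that polytope. After normalization, this inequality provides the function $h$ of Proposition~\ref{prop:key}, and hence $\delta(B)\ge\delta(B\setminus\{a\})+1$. This proves the bound, which is at least $2$ when $A$ is affinely dependent.

If $A$ is affinely independent, the probabilities of the fibers are affine functions of $\tau$. As in Proposition~\ref{prop:twist}, $J$ rescales $\mu$ inside each fiber. So it is Jeffrey's rule, which is rational.
\end{proof}

For twist evidence on one formula, the least degree can be determined in every case.

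\begin{theorem}\label{thm:one}
Let $\varphi$ be any formula, and let $A\subseteq\six$ be the set of values that it takes. Among the update rules for twist evidence on $\varphi$, the twist Jeffrey update has least degree. This degree is:
\begin{itemize}
\item $4$, if $A=\six$;
\item $3$, if $A=\six\setminus\{\vf\}$ or $A=\six\setminus\{\vt\}$;
\item $2$, if $A\ne\six$ and $A$ contains $\{\vt,\vb,\vf,\vn\}$ or $\{\vT,\vt,\vf,\vF\}$;
\item $1$, otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
The first case is contained in Theorem~\ref{thm:main}. By~\eqref{eq:rel}, the minimal affinely dependent subsets of $\six$ are the two sets in the second case and the two squares in the third. So in the last case $A$ is affinely independent, and Proposition~\ref{prop:rational} applies. In the third case, $A$ is a unit lattice square, possibly together with one point at lattice distance $1$ from its plane. Thus $\Vol(A)=2$, and the claim follows from Lemma~\ref{lem:upper} and Proposition~\ref{prop:rational}.

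In the second case we may assume $A=\six\setminus\{\vf\}$, by exchanging the first two coordinates. The plane through $\vn,\vb,\vF$ separates $\vf$ from $\vt$ and $\vT$. It cuts from $\conv\six$ a tetrahedron of normalized volume $1$. Hence $\deg J\le\Vol(A)=3$.

For the lower bound, let $U$ be any update rule. Put $B=\{\vt,\vb,\vF,\vn\}$, which spans $\R^3$. Form $\Lambda$ for $Y=A$ and $a=\vT$, and let $\Lambda_1=\Lambda\cap\{\nu_\vT\ne0\}$. As in the proof of Proposition~\ref{prop:key},
\[
\deg U\ge\delta(A)\ge\delta(B)+\rk\Lambda_1\ge1+\rk\Lambda_1.
\]
We must show that $\rk\Lambda_1\ge2$. Every $\nu\in\Delta(A)$ with $e(\nu)=\tau=(\alpha,\beta,\gamma)$ satisfies
\begin{equation}\label{eq:walls}
\beta-\gamma=\nu_\vb-\nu_\vT,\qquad 1-\alpha-\gamma=\nu_\vn-\nu_\vT.
\end{equation}
Thus $\Lambda_1$ contains all the points of $\Lambda$ with $\beta<\gamma$. Let $\Lambda'\subseteq\Lambda$ be the intersection of the closure of $\Lambda_1\cap\{\beta\ne\gamma\}$ with the hyperplane $\beta=\gamma$. By Lemma~\ref{lem:rank}(3), its rank over that hyperplane is at most $\rk\Lambda_1$. By compactness, $\Lambda'$ has a point above each $(\mu,\tau)$ such that $\supp\mu=B$, $\beta=\gamma$, and $\tau$ is interior to $\conv A$. Consider such a point.

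If $\alpha+\gamma>1$, then $\nu_\vT>0$ by~\eqref{eq:walls}. If $\alpha+\gamma<1$, then $\nu_\vT=\nu_\vb<\nu_\vn$, and the relation $\vT+\vb+\vn=2\vt+\vF$ allows us to rewrite $\tau$ as a convex combination of $B$. The pair $(\mu,\tau)$ is then admissible, so $\nu_\vT=0$ by Observation~\ref{obs:limit}(3) and (U2).

Each alternative holds on a non-empty open subset of the hyperplane. Indeed, they occur for the triples obtained by giving $(\vT,\vt,\vb,\vF,\vn)$ the weights $\frac17(2,1,2,1,1)$ and $\frac16(1,1,1,1,2)$, respectively. By Lemma~\ref{lem:rank}(1) and (2), with $g=\nu_\vT$, we conclude that $\rk\Lambda'\ge2$.
\end{proof}

Minimum relative entropy is not optimal for every scheme, so some hypothesis on the range is needed in Theorem~\ref{thm:main}.

\begin{example}\label{ex:not}\textbf{[Logically related formulas]}
Take one propositional variable, so that $|X|=6$. Every set of states is defined by a formula. Hence there are four formulas whose single-valued evidence maps $X$ bijectively onto the points
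\[
\begin{array}{lll}
a_1=(1,0,0,1), & a_2=(0,1,1,0), & a_3=(0,0,0,0),\\
a_4=(1,0,0,0), & a_5=(0,1,0,1), & a_6=(0,0,1,1).
\end{array}
\]
These points span $\R^4$, and their only affine relation is $2a_1+a_2+a_3=2a_4+a_5+a_6$. So each $\nu_i$ is an affine function of $\tau$ and $s=\nu_3$. By Lemma~\ref{lem:J}, the rule $J$ satisfies
\[
\nu_1^2\nu_2\nu_3=\kappa\,\nu_4^2\nu_5\nu_6,\qquad\text{where }\kappa=\frac{\mu_1^2\mu_2\mu_3}{\mu_4^2\mu_5\mu_6}.
\]
This equation has degree $4$ in $s$. It is linear in $\kappa$ with coprime coefficients, so it is irreducible over $\R(\tau,\kappa)$. It remains irreducible over the purely transcendental extension $\R(\tau,\mu)$, and thus $\deg J=4$. On the other hand, take the weights $w_1=w_4=\frac12$, and $w_i=1$ otherwise. The rule $J_w$ satisfies $\nu_1\nu_2\nu_3=\kappa'\nu_4\nu_5\nu_6$, where $\kappa'=\mu_1\mu_2\mu_3/(\mu_4\mu_5\mu_6)$. Therefore $\deg J_w\le3$.
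\end{example}

\section{Final Remarks}\label{sec:final}

The three formats of~\cite{BCH} describe the same states of belief, but they behave differently as formats for evidence. Single-valued and 6-valued evidence on a formula can be absorbed by a rational formula. Twist evidence on a formula that takes all six values requires degree four from every rule satisfying (U1)--(U3), and the twist Jeffrey update has exactly that degree. For logically independent formulas, in any mixture of formats, no such rule is algebraically simpler than minimum relative entropy.

Two questions remain open. The first is to determine the least degree for an arbitrary range $A$. It lies between $|A|-\dim\aff A$ and $\Vol(A)$, and it equals $\Vol(A)$ when $A$ is peelable. A natural next case is 6-valued evidence on two logically related formulas, which corresponds to a table with structural zeros. The second question is to describe all the rules of least degree, and to find out which further conditions single out $J$ among them.

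\begin{thebibliography}{99}

\bibitem{ABB} C.~Am\'endola, N.~Bliss, I.~Burke, C.~R.~Gibbons, M.~Helmer, S.~Ho\c{s}ten, E.~D.~Nash, J.~I.~Rodriguez and D.~Smolkin. The maximum likelihood degree of toric varieties. \emph{Journal of Symbolic Computation}, 92:222--242, 2019. Numbering as in arXiv:1703.02251.

\bibitem{bernstein} D.~N.~Bernstein. The number of roots of a system of equations. \emph{Functional Analysis and Its Applications}, 9:183--185, 1975.

\bibitem{BCH} V.~Borja Mac\'ias, M.~E.~Coniglio and A.~Hern\'andez-Tello. Paraconsistent and paracomplete probabilities: Measuring reliable and unreliable beliefs. arXiv:2608.20228, 2026.

\bibitem{CS} M.~J.~Colbrook and G.~Stepaniants. Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370, 2026.

\bibitem{CR} M.~E.~Coniglio and A.~Rodrigues. From Belnap--Dunn four-valued logic to six-valued logics of evidence and truth. \emph{Studia Logica}, 112:561--606, 2024.

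\bibitem{csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3:146--158, 1975.

\bibitem{DRS} J.~A.~De Loera, J.~Rambau and F.~Santos. \emph{Triangulations: Structures for Algorithms and Applications}. Springer, 2010.

\bibitem{DS} W.~E.~Deming and F.~F.~Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. \emph{Annals of Mathematical Statistics}, 11:427--444, 1940.

\bibitem{DZ} P.~Diaconis and S.~L.~Zabell. Updating subjective probability. \emph{Journal of the American Statistical Association}, 77:822--830, 1982.

\bibitem{GR} C.~Gietl and F.~P.~Reffel. Continuity of $f$-projections and applications to the iterative proportional fitting procedure. \emph{Statistics}, 51:668--684, 2017.

\bibitem{HPPS} C.~Haase, A.~Paffenholz, L.~C.~Piechnik and F.~Santos. Existence of unimodular triangulations: positive results. \emph{Memoirs of the American Mathematical Society}, 270, 2021.

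\bibitem{HS} J.~Huh and B.~Sturmfels. Likelihood geometry. In \emph{Combinatorial Algebraic Geometry}, Lecture Notes in Mathematics 2108, pages 63--117. Springer, 2014.

\bibitem{jeffrey} R.~C.~Jeffrey. \emph{The Logic of Decision}. McGraw-Hill, 1965.

\bibitem{KMR} D.~Klein, O.~Majer and S.~Rafiee Rad. Probabilities with gaps and gluts. \emph{Journal of Philosophical Logic}, 50:1107--1141, 2021.

\bibitem{KMY} A.~Knutson, E.~Miller and A.~Yong. Gr\"obner geometry of vertex decompositions and of flagged tableaux. \emph{Journal f\"ur die reine und angewandte Mathematik}, 630:1--31, 2009.

\bibitem{kouch} A.~G.~Kouchnirenko. Poly\`edres de Newton et nombres de Milnor. \emph{Inventiones Mathematicae}, 32:1--31, 1976.

\bibitem{nathanson} M.~B.~Nathanson. Matrix scaling and explicit doubly stochastic limits. arXiv:1905.09426, 2019.

\bibitem{park} I.~Park. Simultaneous belief updates via successive Jeffrey conditionalization. \emph{Synthese}, 190:3511--3533, 2013.

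\bibitem{RW} E.~Rowland and J.~Wu. The entries of the Sinkhorn limit of an $m\times n$ matrix. arXiv:2409.02789, 2024.

\bibitem{SJ} J.~E.~Shore and R.~W.~Johnson. Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. \emph{IEEE Transactions on Information Theory}, 26:26--37, 1980.

\bibitem{STVR} B.~Sturmfels, S.~Telen, F.-X.~Vialard and M.~von Renesse. Toric geometry of entropic regularization. arXiv:2202.01571, 2022.

\end{thebibliography}

\end{document}
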